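# Nominal Pricing of Security-Constrained Dispatch: Revenue Adequacy and Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In risk-sensitive security-constrained economic dispatch, prices that omit contingency congestion can leave the system operator in deficit. We ask on which networks this never happens. We use the DC model on connected, bridgeless networks, with all single line failures as contingencies. Short-term emergency ratings are $1+\eta$ times the nominal ratings, and drastic action ratings are strictly higher. We show that nominal prices are revenue adequate in every market exactly when the nominal limits imply the emergency limits. We then study the smallest margin $\eta$ that a graph permits when its susceptances and ratings are chosen freely. A margin of 100% always suffices. We characterize the graphs that need all of it, and those for which any positive margin will do. A graph with $n$ buses and at most $\frac32(n-1)$ lines needs a margin of at least 50%, as does the IEEE 24-bus system. Finally, for $0<\eta\le1$ and $n-1\ge3/\eta^2$, the least number of lines compatible with margin $\eta$ is $(2-\Theta(\eta^2))(n-1)$.

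## I. Introduction

A system operator (SO) who dispatches against line failures must decide whether energy prices should reflect those failures. Madavan, Dahlin, Bose and Tong [1] compare two answers within their risk-sensitive security-constrained economic dispatch (R-SCED). The *locational marginal price under security* (S-LMP) includes congestion from every contingency, and they prove it revenue adequate. The *locational marginal price of the nominal* (N-LMP) includes only base case congestion. They find that it can run a deficit on the IEEE 24-bus system, with emergency ratings 20% above nominal.

An example leaves open whether the fault lies with the pricing rule or with the network. A planner can uprate lines and alter their reactances. Could such changes make N-LMP revenue adequate for all offers and demands? How large an emergency margin would be needed, and how many lines? We answer these questions in terms of the underlying graph.

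Earlier guarantees of revenue adequacy concern prices that include all the modeled network constraints. This is so in the deterministic setting [2], in scenario-based markets [1], [3], [4], and for general energy transport networks [5]. A separate literature removes redundant contingency constraints from a given network [6], [7], or approximates them by reduced nominal limits [8]. In [9], flow changes after an outage are bounded from above through effective resistances, whose average depends on the number of lines. These works take the line parameters as given.

The closest lower bound that we know comes from restorable communication networks. There, the lines at a node must absorb one another's traffic, which leads to the bound $1/(\bar\nu-1)$ on relative spare capacity, with $\bar\nu$ the average degree [10]. We borrow this idea in Lemma 2. The bound itself does not carry over, since a bus of degree two can need arbitrarily little margin. We know of no earlier lower bound on the emergency margin that holds for all susceptances and ratings.

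Our contributions are as follows.

- We show that revenue adequacy of N-LMP in all markets is decided by one network parameter, the *overload factor* (Theorem 1).
- The infimum of this factor over all designs on a graph lies in $[1,2]$. We characterize the graphs at both ends (Theorem 2).
- We bound it from below on sparse graphs. In particular, a 20% margin is never enough with at most $\frac53(n-1)$ lines (Theorem 3).
- We prove a square-root law, tight up to a constant factor, for the margin needed to use fewer than $2(n-1)$ lines (Theorem 4).

These are worst-case statements, in which supply and demand may appear at any bus. A network that fails our test may still run a surplus in a particular market.

Section II recalls the model. Section III relates revenue adequacy to overloads, and Section IV studies network design. Section V treats the 24-bus system. Proofs are in the Appendix.

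**Table I. Major symbols**

| Symbol | Meaning |
|---|---|
| $b_e,\ f_e$ | Susceptance and nominal rating of line $e$ |
| $s,\ s'$ | Short-term emergency and drastic action rating ratios |
| $\kappa(b,f)$ | Overload factor of a network |
| $\kappa(G)$ | Its infimum over all networks on the graph $G$ |
| $\sigma(G)$ | Strength of $G$ |

## II. Preliminaries

Let $G$ be a connected graph with $n\ge2$ buses and $\ell$ lines. Parallel lines are allowed. We assume that $G$ has no bridge, so that no single failure disconnects it. A *cut* is the set of lines leaving a nonempty proper subset of the buses. A *network* on $G$ is a choice of susceptances $b>0$ and ratings $f>0$.

Let $H$ map balanced injections to directed DC line flows, and let $H_k$ do the same after line $k$ fails. Each rating applies in both directions. Fix ratios $1\le s<s'$. The 24-bus experiments in [1] use $s=1.2$ and $s'=1.7$.

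Write $x=g-d$ for generation less demand, and $R=\underline c_r^\top\underline r+\overline c_r^\top\overline r$ for the cost of reserves. The R-SCED problem of [1] is

$$
\begin{aligned}
\text{minimize}\quad & c^\top g+R+\mathrm{CVaR}_\alpha[\mathcal C]\\
\text{subject to}\quad & \mathbf 1^\top x=0,\quad Hx\le f,\quad H_kx\le s'f,\\
&\mathbf 1^\top(\delta g_k+\delta d_k)=0,\quad H_k(x+\delta g_k+\delta d_k)\le sf,\\
&g,\ g+\delta g_k\in[\underline g,\overline g],\quad -\underline r\le\delta g_k\le\overline r,\\
&\underline r,\overline r\ge0,\quad 0\le\delta d_k\le\overline d,\qquad\text{for every line }k.
\end{aligned}\tag{1}
$$

Here $\delta g_k$ is re-dispatch and $\delta d_k$ is load shed. The random cost $\mathcal C$ equals $\boldsymbol v^\top\delta d_k$ with probability $p_k$, and is zero if no line fails. Its conditional value at risk at level $\alpha\in[0,1)$ is denoted $\mathrm{CVaR}_\alpha$.

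A *market* is any choice of the non-network data for which (1) is feasible, with nonnegative reserve costs and $\boldsymbol v\ge0$.

Let $\lambda$ and $\mu$ be optimal multipliers of nominal balance and the nominal flow limits. Let $\mu_k^{\sf DA}$ and $\mu_k^{\sf SE}$ be those of the two post-contingency limits. The two prices are

$$
\pi^{\sf N}=\lambda\mathbf 1-H^\top\mu,\qquad \pi^{\sf S}=\pi^{\sf N}-\sum_kH_k^\top(\mu_k^{\sf DA}+\mu_k^{\sf SE}).
$$

Reserves are paid at the multipliers of the bounds on $\delta g_k$, summed over $k$. By stationarity in $\underline r,\overline r$ and complementary slackness, these payments total $R$. The merchandising surplus under N-LMP is therefore

$$
\mathrm{MS}[\pi^{\sf N}]=(\pi^{\sf N})^\top(d-g)-R=\mu^\top f-R.\tag{2}
$$

## III. Revenue Adequacy as a Network Property

We call N-LMP *always revenue adequate* on a network if (2) is nonnegative at every primal-dual optimum of every market.

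**Definition 1.** The *overload factor* $\kappa(b,f)$ is the least $\kappa\ge1$ such that $\mathbf 1^\top x=0$ and $Hx\le f$ imply $H_kx\le\kappa f$ for every $k$.

**Theorem 1.** *N-LMP is always revenue adequate if and only if $\kappa(b,f)\le s$. If $\kappa(b,f)<s$, then $\pi^{\sf N}=\pi^{\sf S}$ in every market. If $\kappa(b,f)>s$, then for any $\alpha,p,\boldsymbol v,\overline d$ there are demands, generation limits and costs for which $\mathrm{MS}[\pi^{\sf N}]<0$ at every primal-dual optimum.*

The proof is in Appendix A. No choice of risk preference protects the SO when $\kappa(b,f)>s$, so any protection must come from the network.

**Definition 2.** $\kappa(G):=\inf_{b,f>0}\kappa(b,f)$.

For $s>\kappa(G)$, some network on $G$ makes N-LMP always revenue adequate. For $s<\kappa(G)$, none does.

Design can matter a great deal. Join two buses by two lines of rating 1, with susceptances $1$ and $\tau\le1$. The largest nominal transfer is $1+\tau$, and after a failure the surviving line carries all of it. Identical circuits thus have overload factor 2, while the factor tends to 1 as the second circuit becomes a nearly idle standby.

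## IV. Designing Networks for Nominal Pricing

### A. The two extremes

The two-bus design extends to any graph. Let $T$ be a spanning tree. For $e\in T$, let $B_e$ be the set of lines outside $T$ that join the two components of $T-e$. This set is nonempty because $G$ has no bridge.

**Proposition 1.** *Give the lines $j\notin T$ weights $\beta_j>0$, and write $\beta(B)=\sum_{j\in B}\beta_j$. Then*

$$
\kappa(G)\le1+\max_{e\ne k\in T}\frac{\beta(B_e\cap B_k)}{\sqrt{\beta(B_e)\beta(B_k)}},\tag{3}
$$

*where an empty maximum is zero.*

Call $G$ *reducible* if it can be brought to a single bus by repeatedly merging two buses that are joined by at least two lines. Each merger deletes the resulting loops and may create new parallel lines.

**Theorem 2.** *Every connected, bridgeless graph satisfies $1\le\kappa(G)\le2$. Moreover:*

1. *$\kappa(G)=1$ if and only if $G$ is reducible.*
2. *$\kappa(G)=2$ if and only if every spanning tree contains a cut of two lines.*

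See Appendices C and D for the proofs. A ring of three or more buses needs the full margin of 100%. A graph without parallel lines needs a margin bounded away from zero, however densely it is meshed.

### B. Sparse grids

Consider a partition of the buses into $t\ge2$ parts, with $\ell'$ lines joining different parts. The *strength* $\sigma(G)$ is the minimum of $\ell'/(t-1)$ over all such partitions [11]. In particular, $\sigma(G)\le\ell/(n-1)$.

**Theorem 3.** *Suppose a partition has $\ell'<2(t-1)$, and let*

$$
\nu=\left\lfloor\frac{2(t-1)}{2t-1-\ell'}\right\rfloor .
$$

*Then $\kappa(G)(\kappa(G)-1)\ge1/(\nu-1)$. If $\nu\le3$, then $\kappa(G)\ge\nu/(\nu-1)$.*

The proof is in Appendix E. A partition attaining $\sigma(G)<2$ has $\nu<2/(2-\sigma(G))$, which gives Table II.

**Table II. Bounds valid for all susceptances and ratings**

| $\sigma(G)$ or $\ell/(n-1)$ at most | $4/3$ | $3/2$ | $8/5$ | $5/3$ |
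|---|---|---|---|---|
| $\kappa(G)$ at least | $2$ | $1.5$ | $1.26$ | $1.207$ |

The threshold $4/3$ cannot be raised. Take a 3-edge-connected cubic graph on $N$ buses, fix a spanning tree, and insert a bus into each line outside it. The only two-line cuts are the pairs of halves. Adding one half of each pair to the tree shows, by Theorem 2, that $\kappa(G)<2$. Yet $\ell/(n-1)=(4N+2)/(3N)$ tends to $4/3$.

### C. A square-root law

A tree of double circuits has $2(n-1)$ lines and can be designed for any positive margin. Theorem 3 leaves open that a margin $\eta$ saves a fraction of order $\eta$ of these lines. The true order is $\eta^2$.

Let $\ell^\star(n,\eta)$ be the least number of lines in a connected, bridgeless $n$-bus network on which N-LMP is always revenue adequate with $s=1+\eta$.

**Theorem 4.** *If $\sigma(G)<2$, then*

$$
\kappa(G)\ge1+\sqrt{\frac{2-\sigma(G)}{1920}}.\tag{4}
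$$

*For $n\ge2$ and $0<\eta\le1$,*

$$
(2-1920\,\eta^2)(n-1)\ \le\ \ell^\star(n,\eta)\ \le\ 2(n-1)-\left\lfloor\frac{\eta^2(n-1)}{3}\right\rfloor .\tag{5}
$$

The proof is in Appendix F. Informally, a standby line must normally carry only an $O(\eta)$ fraction of the flow on the line it protects, because the standby can fail too. It then offers only an $O(\eta^2)$ fraction of spare capacity to other lines. A line without a standby of its own may therefore need the help of order $1/\eta^2$ such lines.

We have not optimized the constant in (4). At margins such as 20%, Theorem 3 is the stronger bound. The designs behind the upper bounds use widely separated susceptances and need not be practical. The lower bounds apply to practical designs as well.

## V. The IEEE 24-Bus System

In this system [12], bus 7 is attached by a bridge. Leave that line off the contingency list; the proof of Theorem 1 is unaffected. Setting the injection at bus 7 to zero shows that the overload factor is at least that of the remaining 23-bus network, which is bridgeless.

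Partition that network into the single buses $1,\dots,6,24$ and one part containing the rest. The lines between parts are 1–2, 1–3, 1–5, 2–4, 2–6, 3–9, 3–24, 4–9, 5–10, 6–10 and 15–24. Thus $t=8$, $\ell'=11$ and $\nu=3$, and the overload factor is at least $3/2$.

The failure of N-LMP on this system is therefore forced by its graph. For any susceptances and ratings, and any $s<1.5$, there is a market in which N-LMP runs a deficit.

## VI. Conclusion

Under the DC model with single line failures, the graph limits how far network design can make nominal prices revenue adequate. Sparse grids need large emergency margins, and a small margin $\eta$ saves only a $\Theta(\eta^2)$ fraction of the lines of a large double-circuit tree. This gives a structural reason to prefer S-LMP. The best constant in Theorem 4 and the complexity of computing $\kappa(G)$ remain open.

## References

[1] A. N. Madavan, N. Dahlin, S. Bose, and L. Tong, "Risk-sensitive security-constrained economic dispatch: Pricing and algorithm design," arXiv:2502.14150, 2025.

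[2] W. W. Hogan, "Contract networks for electric power transmission," *J. Regul. Econ.*, vol. 4, 1992.

[3] S. Wong and J. D. Fuller, "Pricing energy and reserves using stochastic optimization in an alternative electricity market," *IEEE Trans. Power Syst.*, vol. 22, 2007.

[4] J. Shi, Y. Guo, L. Tong, W. Wu, and H. Sun, "A scenario-oriented approach to energy-reserve joint procurement and pricing," *IEEE Trans. Power Syst.*, vol. 38, 2023.

[5] S. Misra, M. Vuffray, A. Zlotnik, and A. M. Rudkevich, "General revenue adequacy conditions for energy transport networks," arXiv:2605.21620, 2026.

[6] R. Weinhold and R. Mieth, "Fast security-constrained optimal power flow through low-impact and redundancy screening," arXiv:1910.09034, 2019.

[7] T. N. Thacker, "Minimum bounding sets for N-1-1 branch contingencies under thermal and voltage limits in linear network models," arXiv:2610.12606, 2026.

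[8] A. Shokri Gazafroudi, F. Neumann, and T. Brown, "Topology-based approximations for N−1 contingency constraints in power transmission networks," *Int. J. Electr. Power Energy Syst.*, vol. 137, 2022.

[9] S. Soltan, D. Mazauric, and G. Zussman, "Cascading failures in power grids: Analysis and algorithms," arXiv:1402.1780, 2014.

[10] W. D. Grover, *Mesh-Based Survivable Networks*. Prentice Hall, 2004.

[11] W. H. Cunningham, "Optimal attack and reinforcement of a network," *J. ACM*, vol. 32, 1985.

[12] Reliability Test System Task Force, "IEEE reliability test system," *IEEE Trans. Power App. Syst.*, vol. PAS-98, 1979.

## Appendix

### A. Proof of Theorem 1

Suppose $\kappa(b,f)\le s$. Any feasible point of (1) stays feasible when its reserves and recourse are set to zero. Since $R$ and the risk term are nonnegative, every optimum has $R=0$, and (2) is nonnegative. If $\kappa(b,f)<s$, all post-contingency flow limits are slack at an optimum without recourse. Their multipliers then vanish in every dual optimum, so $\pi^{\sf N}=\pi^{\sf S}$.

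Suppose $\kappa(b,f)>s$. Scaling down an injection that attains the overload factor gives a balanced $\hat x$ with $H\hat x<f$ and $H_k\hat x\le s'f$ for all $k$, but $H_k\hat x\not\le sf$ for some $k$.

Set $d_i=\overline d_i+|\hat x_i|$, and let $g_i-d_i$ range between $0$ and $\hat x_i$. Put $c_i=1$ if $\hat x_i>0$ and $c_i=2$ otherwise. Every balanced $x$ in this range satisfies

$$
c^\top(x-\hat x)=\tfrac12\|x-\hat x\|_1 .
$$

Give all reserves the cost $\gamma>0$. The point $x=\hat x$, $\delta g_k=-\hat x$, $\delta d_k=0$ is feasible with $R=\gamma\|\hat x\|_1$. Hence every optimum has $\|x-\hat x\|_1\le2\gamma\|\hat x\|_1$.

For small $\gamma$, every optimum therefore has $Hx<f$, so $\mu=0$. It also needs recourse in some contingency. Zero reserves would force $\delta g_k=0$, and then $\delta d_k=0$ by balance. Thus $R>0$, and (2) is negative. ∎

### B. Estimates for a single outage

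For an oriented line $e=(u,v)$, write $\Delta_e\theta=\theta(u)-\theta(v)=\chi_e^\top\theta$. Orientations may be chosen freely. Define

$$
L=\sum_eb_e\chi_e\chi_e^\top,\quad Y_{ek}=\chi_e^\top L^+\chi_k,\quad w_k=1-b_kY_{kk},\quad \xi_k=\frac{b_k}{w_k}L^+\chi_k .
$$

Since $k$ is not a bridge, $0<w_k<1$. Direct substitution gives $(L-b_k\chi_k\chi_k^\top)\xi_k=b_k\chi_k$. So the failure of $k$ changes the phase angles from $\theta$ to $\theta+(\Delta_k\theta)\xi_k$, which is the standard outage formula (see [9]). Also,

$$
\Delta_e\xi_k=\frac{b_kY_{ek}}{w_k},\qquad\Delta_k\xi_k=\frac{1-w_k}{w_k}.\tag{6}
$$

The flows $b_e\Delta_e\xi_k$, $e\ne k$, ship $b_k$ units between the ends of $k$. They decompose into paths along which $\xi_k$ strictly decreases. Hence $|\Delta_e\xi_k|\le\Delta_k\xi_k$, and no line carries more than the amount shipped.

Give line $e$ the length $a_e=f_e/b_e$, and let $\operatorname{dist}$ be the shortest path metric. The nominally feasible angles are exactly the 1-Lipschitz functions for this metric. Let $m_e\le a_e$ be the distance between the ends of $e$, and call $e$ *tight* if $m_e=a_e$. Shortest paths use only tight lines, so the tight lines contain a spanning tree.

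For the rest of this subsection, assume $\kappa(b,f)\le1+\eta$. That is,

$$
|\Delta_e\theta+(\Delta_k\theta)\Delta_e\xi_k|\le(1+\eta)a_e\quad\text{for all 1-Lipschitz }\theta\text{ and }e\ne k.\tag{7}
$$

Two lines cannot always be fully loaded at once in prescribed directions. The first lemma deals with this obstacle.

**Lemma 1.** *Let $k=(u,v)$ be any line. Let $e=(u',v')\ne k$ be tight, and oriented so that $y=\Delta_e\xi_k\ge0$. Put $\Lambda=\operatorname{dist}(u,v')+\operatorname{dist}(u',v)$, and say that the lines conflict if $\Lambda<m_k+a_e$.*

*(a) Without conflict, $m_ky\le\eta a_e$.*

*(b) With conflict, a shortest $u$–$v'$ path and a shortest $u'$–$v$ path share no bus and avoid both $e$ and $k$. Moreover,*

$$
(\Lambda-a_e)y\le\eta a_e,\qquad m_k(\Delta_k\xi_k+y)\le\eta\Lambda.\tag{8}
$$

*(c) In all cases, $m_ky\le2\eta a_e$.*

*Proof.* The function

$$
\theta(z)=\min\{\operatorname{dist}(z,v'),\ a_e-\operatorname{dist}(u',v)+\operatorname{dist}(z,v)\}
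$$

is 1-Lipschitz. It has $\Delta_e\theta=a_e$ and $\Delta_k\theta\ge\min\{\Lambda-a_e,m_k\}$. Then (7) gives (a) and the first inequality of (8).

If the two shortest paths shared a bus, exchanging their tails would give $\Lambda\ge m_k+a_e$. Under conflict they are therefore disjoint. Each of $e$ and $k$ has an end on each path, so neither path uses these lines.

Sum (7) along the first path with $\theta=-\operatorname{dist}(u,\cdot)$, and along the second with $\theta=\operatorname{dist}(\cdot,v)$. Both choices have $\Delta_k\theta=m_k$, so

$$
m_k(\xi_k(u)-\xi_k(v'))\le\eta\operatorname{dist}(u,v'),\qquad m_k(\xi_k(u')-\xi_k(v))\le\eta\operatorname{dist}(u',v).
$$

Adding these gives the second inequality of (8).

For (c), we may assume conflict. If $\Lambda\le4a_e$, use the second inequality of (8) and $y\le\Delta_k\xi_k$. Otherwise, the triangle inequality gives $m_k\le\Lambda+a_e\le2(\Lambda-a_e)$, and the first inequality applies. ∎

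**Lemma 2.** *If a cut consists of $\nu$ lines, all tight, then $\eta(1+\eta)\ge1/(\nu-1)$. If $\nu\le3$, then $\eta\ge1/(\nu-1)$.*

*Proof.* Let the cut $X$ leave the bus set $C$, and orient its lines outward. From $L\mathbf 1_C=\sum_{k\in X}b_k\chi_k$, every $e\in X$ satisfies

$$
\sum_{k\in X-e}b_kY_{ek}=w_e .
$$

Choose $e\in X$ to maximize $w_e/a_e$. Then choose $k\in X-e$ with $P:=b_kY_{ek}\ge w_e/(\nu-1)$. Lemma 1 applies with $y=P/w_k$ and $m_k=a_k$.

Without conflict, $P\le\eta a_ew_k/a_k\le\eta w_e$, so $\eta\ge1/(\nu-1)$. With conflict, the two paths of Lemma 1(b) use two further lines of $X$, so $\nu\ge4$. It remains to show that $P\le\eta(1+\eta)w_e$ under conflict.

The second inequality of (8), with $y\le\Delta_k\xi_k$, gives

$$
P\le\frac{\eta\Lambda w_k}{2a_k}\le\frac{\eta\Lambda w_e}{2a_e}.
$$

This suffices when $\Lambda\le2(1+\eta)a_e$.

Otherwise, exchange the roles of $e$ and $k$, which is allowed because $Y_{ek}=Y_{ke}>0$. The same inequality and (6) give $a_e(1-w_e)/w_e\le\eta\Lambda$, that is, $a_e\le w_e(a_e+\eta\Lambda)$. The first inequality of (8), in the original roles, now yields

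$$
P\le\frac{\eta a_e}{\Lambda-a_e}\le\eta w_e\,\frac{a_e+\eta\Lambda}{\Lambda-a_e}\le\eta(1+\eta)w_e .
$$

The last step uses $\Lambda\ge(2+\eta)a_e$. ∎

Put $\varepsilon=2\eta$ and $F_e=b_em_e$, and write $F(X)=\sum_{e\in X}F_e$. For $e\ne k$, let

$$
I_e^k=m_kb_e|\Delta_e\xi_k|.
$$

These are the line flows when $F_k$ units are shipped between the ends of $k$ in $G-k$. Fix a decomposition of this flow into paths along which $\xi_k$ decreases. Call $j\ne k$ a *standby* of $k$ if $I_j^k>\varepsilon F_j$.

**Lemma 3.**

*(a) Each path of the decomposition contains at most one standby of $k$.*

*(b) If a cut $X$ contains $j$ but not $k$, then $I_j^k\le\varepsilon F(X)$.*

*(c) If $\varepsilon\le1/18$ and $j$ is a standby of $k$ with $I_j^k\ge F_k/3$, then $F_j\le3\varepsilon F_k$.*

*Proof.* Let $j$ be a standby of $k$, so that $m_k|\Delta_j\xi_k|>\varepsilon m_j$. Take a shortest path between the ends of $j$. By Lemma 1(c), its lines other than $k$ change $m_k\xi_k$ by at most $\varepsilon m_j$ in total. The path must therefore contain $k$. Hence $k$ is tight, $m_k\le m_j$, and

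$$
m_k|\Delta_j\xi_k|\ge m_k\Delta_k\xi_k-\varepsilon m_j>m_k\Delta_k\xi_k-m_k|\Delta_j\xi_k| .
$$

It follows that

$$
|\Delta_j\xi_k|>\tfrac12\Delta_k\xi_k.\tag{9}
$$

Each path of the decomposition has total drop $\Delta_k\xi_k$, which proves (a).

Part (b) is immediate if $j$ is not a standby. If it is, note that both ends of $k$ lie on one side of $X$. Every path through $j$ thus uses another line of $X$, which by (a) is not a standby. Such lines carry at most $\varepsilon F(X)$ in total.

For (c), inequality (9) reads $|Y_{jk}|>(1-w_k)/(2b_k)$. Apply Lemma 1(c) to the failure of $j$ and the tight line $k$. This gives $F_j|Y_{jk}|/w_j\le\varepsilon m_k$, and so

$$
F_j(1-w_k)\le2\varepsilon F_k.\tag{10}
$$

Using $m_k\le m_j$, (6) and (10),

$$
\frac{F_k}{3}\le I_j^k\le F_j\frac{1-w_k}{w_k}\le\frac{2\varepsilon F_k}{w_k}.
$$

Thus $w_k\le6\varepsilon\le1/3$, and (10) gives (c). ∎

### C. Proof of Proposition 1

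Give $e\in T$ susceptance 1 and rating $f_e=\sqrt{\beta(B_e)}$. Give $j\notin T$ susceptance $\tau\beta_j$ and rating $1+\max_{e\in T}f_e$. We let $\tau\to0$ with $G$ and $\beta$ fixed.

The tree ratings bound all nominal angle differences, so lines outside $T$ carry nominal flows $O(\tau)$. A failure changes each flow by at most the flow on the failed line. Hence lines outside $T$ are never overloaded for small $\tau$, and their failures change other flows by only $O(\tau)$.

Now let $k\in T$, and ship one unit between its ends in $G-k$. Each tree line carries at most one unit, so angles vary by $O(1)$ within each component of $T-k$. A line outside $T\cup B_k$ then carries $O(\tau)$. The angle differences across the lines of $B_k$ agree up to $O(1)$, and their flows sum to one. So $j\in B_k$ carries $\beta_j/\beta(B_k)+O(\tau)$.

For $e\in T-k$, the net flow across the cut $B_e\cup\{e\}$ is zero. Thus $e$ carries at most $\beta(B_e\cap B_k)/\beta(B_k)+O(\tau)$ of the unit. After $k$ fails, the flow on $e$ divided by $f_e$ is therefore at most

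$$
1+\frac{\beta(B_e\cap B_k)}{\beta(B_k)}\cdot\frac{f_k}{f_e}+O(\tau).
$$

This gives (3). ∎

### D. Proof of Theorem 2

The ratio in (3) is at most one, so $\kappa(G)\le2$.

*Part 1.* Suppose $G$ is reducible. At the $i$th merger, select two lines $k_i,j_i$ joining the merged buses. The $k_i$ form a spanning tree $T$. The tree path between the ends of $j_i$ contains $k_i$ and lies in $\{k_1,\dots,k_i\}$.

For $0<\tau<1$, give $j_i$ the weight $\tau^i$, and give all other lines outside $T$ the weight $\tau^n$. Then $\tau^i\le\beta(B_{k_i})\le\ell\tau^i$. Every ratio in (3) is at most $\sqrt{\ell\tau}$, so $\kappa(G)=1$.

Suppose $G$ is not reducible. Merging for as long as possible gives a partition with at least two parts, any two of which are joined by at most one line. Let $X$ be the set of lines between parts. In any network with $\kappa(b,f)\le1+\eta$, take $k\in X$ with the largest $F_k$.

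Every path in $G-k$ between the ends of $k$ uses at least two lines of $X$. By Lemma 3(a), each path of the decomposition therefore uses a line of $X-k$ that is not a standby. Hence

$$
F_k\le\varepsilon F(X-k)\le2\eta(\ell-1)F_k,
$$

and $\kappa(G)\ge1+1/(2\ell-2)$.

*Part 2.* Suppose every spanning tree contains a two-line cut. In any network, the tight lines then contain such a cut, and Lemma 2 gives $\eta\ge1$.

Conversely, let $T$ contain no two-line cut. The sets $B_e$ are distinct, since $B_e=B_k$ would make $\{e,k\}$ the symmetric difference of two cuts, and hence a cut. With unit weights, every ratio in (3) is less than one. ∎

### E. Proof of Theorem 3

Fix any network on $G$. Let $t_0$ of the $\ell'$ lines between parts be tight. The tight lines connect $G$, so $t_0\ge t-1$. Every part has at least two boundary lines, so $\ell'\ge t$.

Merge parts along the $\ell'-t_0$ lines that are not tight. At least $t-\ell'+t_0\ge2$ parts remain, and all lines between them are tight. Some remaining part has a boundary of size at most

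$$
\frac{2t_0}{t_0-(\ell'-t)}\le\frac{2(t-1)}{2t-1-\ell'},
$$

because the left side is nonincreasing in $t_0$. This boundary is a cut of at most $\nu$ lines, all tight. Apply Lemma 2 and take the infimum over networks. ∎

### F. Proof of Theorem 4

**Lower bounds.** Let $\sigma=\sigma(G)<2$, and fix a network with $\kappa(b,f)\le1+\eta$. We show that

$$
2-\sigma\le1920\,\eta^2.\tag{11}
$$

This gives (4). With Theorem 1 and $\ell\ge\sigma(n-1)$, it also gives the lower bound in (5), the case $\sigma\ge2$ being trivial.

Fix a partition attaining $\sigma$, with $t$ parts and $\ell'$ lines between them. Theorem 3 gives $\eta(1+\eta)\ge1/(\nu-1)$, and so $\eta>1/\nu>(2-\sigma)/2$. This proves (11) when $\eta\ge1/100$. Assume from now on that $0<\varepsilon=2\eta\le1/50$, and put $Q=1/(120\varepsilon^2)$.

We select disjoint pairs $(k_i,j_i)$ from the $\ell'$ lines, together with cuts $X_i\ni j_i$, such that

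$$
I_{j_i}^{k_i}\ge F_{k_i}/3,\qquad F_{j_i}\le3\varepsilon F_{k_i},\qquad F(X_i)\le4F_{k_i}.\tag{12}
$$

Each $k_i$ joins two current parts, which we then merge. Those of the $\ell'$ lines not yet selected are called *free*.

*Claim.* Suppose at least two parts remain, and the boundary $X$ of some part contains at most three free lines and at most $Q$ of the lines $j_i$. Then another pair can be selected.

To prove this, note that $X$ contains no $k_i$. Let $\Phi$ be the largest $F_e$ over the free lines of $X$, and let $U$ be the largest $F_{k_i}$ with $j_i\in X$. Empty maxima are zero. By (12),

$$
F(X)\le3\Phi+3\varepsilon QU.\tag{13}
$$

If $U>0$, apply Lemma 3(b) to a pair attaining $U$. This gives

$$
U/3\le\varepsilon F(X)\le3\varepsilon\Phi+U/40 .
$$

In all cases, then, $U\le10\varepsilon\Phi\le\Phi/5$. Since $X$ is nonempty, $\Phi>0$.

Let $k\in X$ be free with $F_k=\Phi$. For each $j_i\in X$ we have $F(X_i)\le4U<F_k$, so $k\notin X_i$. Lemma 3(b), applied to the earlier cut $X_i$, gives $I_{j_i}^k\le4\varepsilon U$. The lines $j_i\in X$ together carry at most

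$$
4\varepsilon QU\le40\varepsilon^2Q\Phi=\Phi/3
$$

of the flow $I^k$.

That flow sends $\Phi$ units across $X-k$. So one of the at most two other free lines, say $j$, has $I_j^k\ge\Phi/3>\varepsilon F_j$. It is a standby of $k$, and Lemma 3(c) gives $F_j\le3\varepsilon F_k$. Finally, (13) gives $F(X)\le3\Phi+\Phi/4\le4F_k$. The triple $(k,j,X)$ satisfies (12), which proves the claim.

Select pairs for as long as the claim applies, and let $N$ be their number. Since $2N\le\ell'<2(t-1)$, the number $t-N$ of remaining parts is at least two. At most $2N/Q$ of these parts have more than $Q$ lines $j_i$ on their boundary. Each of the others has at least four free boundary lines. Every line borders at most two parts, so

$$
\ell'\ge2N+2\left(t-N-\frac{2N}{Q}\right)=2t-480\varepsilon^2N\ge(2-1920\eta^2)(t-1).
$$

This is (11).

**Upper bound.** Let $q=\lfloor\eta^{-2}\rfloor+1$, so that $q^{-1/2}<\eta$ and $q+1\le3/\eta^2$. Start from a root bus $o$. A *block* adds $q+1$ buses $h,u_1,\dots,u_q$ and the $2q+1$ lines $oh$, $ou_i$ and $hu_i$.

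Attach $\lfloor(n-1)/(q+1)\rfloor$ blocks, and join each remaining bus to $o$ by two parallel lines. The resulting graph is connected and bridgeless, and its number of lines is

$$
2(n-1)-\left\lfloor\frac{n-1}{q+1}\right\rfloor\le2(n-1)-\left\lfloor\frac{\eta^2(n-1)}{3}\right\rfloor .
$$

Apply Proposition 1 to a spanning star centered at $o$, with unit weights. Within a block, $B_{ou_i}=\{hu_i\}$ and $B_{oh}=\{hu_1,\dots,hu_q\}$. All other pairs of sets $B_e$ are disjoint. Hence $\kappa(G)\le1+q^{-1/2}<1+\eta$. By Theorem 1, some network on this graph makes N-LMP always revenue adequate. ∎
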